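\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\bM}{\overline M}
\newcommand{\nB}[1]{\|#1\|_B}
\newcommand{\nw}[1]{\|#1\|_*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Embarrassingly Parallel MCMC from Random Overlapping Shards]
{High-Accuracy Embarrassingly Parallel MCMC from Random Overlapping Shards
for Analytic Log-Concave Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

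\begin{abstract}
Embarrassingly parallel MCMC samples subposteriors on separate machines and
combines the draws once. Existing guarantees for rules that use only the draws
rest on Gaussian approximation or on nonparametric estimation. We avoid the bias
of the first and the cost of the second in log-concave models that are analytic
near the posterior mode, by giving the machines random overlapping shards in place
of a partition. Fix $N$ observations, $M$ machines and an $s$-dimensional linear
marginal of the posterior. Our regularity conditions are summarized by a critical
shard size $n_0$ and a gradient noise level $\sigma$. If
$N\ge n_0\max(M,s^2)\operatorname{polylog}(N/\varepsilon)$, we produce one draw
whose law, averaged over the shards, is within $\varepsilon$ of that marginal in
total variation. Up to factors polylogarithmic in $N/\varepsilon$, each machine
stores $\sigma^2N/M$ observations and returns $\sigma^2(1+s^2/M)$ draws. The ambient
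dimension does not otherwise enter, and under design conditions the result covers
Gaussian process classification. We also show that so few draws cannot suffice for
an arbitrary fixed partition, or for posteriors with separated modes.
\end{abstract}

\maketitle

\section{Introduction}
A step of Markov chain Monte Carlo (MCMC) on $N$ observations usually reads all of
them, and running many chains side by side does not bring the first usable draw any
sooner. Neiswanger, Wang and Xing \cite{NWX} proposed to divide the data instead.
They asked for a method with four properties:
\begin{enumerate}
\item no machine holds more than a fraction of the data;
\item the machines exchange nothing while they sample;
\item the local sampler is a black box;
\item the combined output can be made provably as close to the posterior as desired.
\end{enumerate}
The purpose of these requirements is to let $M$ machines share the work of one
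chain, burn-in included.

Rules for combining the draws fall mainly into two groups. The first multiplies
nonparametric estimates of the subposteriors. The bound in \cite{NWX} for $T$ draws
per machine has order $T^{-2\beta/(2\beta+d)}$ in dimension $d$ and smoothness
$\beta$, with a constant that can grow exponentially in $M$; see also \cite{BDH}.
The second group averages draws or quantiles \cite{Scott,LSD}. This is cheap, but
it leaves a bias that further sampling does not reduce. Even for locating the
posterior, plain averaging generally needs about $\sqrt N$ observations per machine
\cite{ZDW,JLY}. It is thus natural to ask whether the four properties can be had
without giving up the saving that motivates them.

We show that they can, for log-concave models that are analytic near the posterior
mode. The first property does not require the shards to be disjoint. We draw
independent random shards of several sizes and sample the subposteriors of
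\cite{NWX} on them. Their rescaled cumulants, averaged over the shard, are
extremely close to polynomials in the inverse sampling rate, and rate one is the
full posterior. Extrapolation therefore gives almost unbiased estimates of its
cumulants. These estimates are noisy. But a posterior draw is supposed to be
random, and we arrange for the noise to be part of that randomness.

The result is Theorem~\ref{thm:main}. Let the target be an $s$-dimensional linear
marginal, with $s=d$ allowed, and let $L\asymp\log(N/\varepsilon)$. Assume
conditions (A1)--(A4) of Section~\ref{sec:theory}, with constants $n_0$ and
$\sigma$, and assume $N\ge n_0L^7\max(M,s^2L^8)$. Then one round of communication
gives a draw with total variation error at most $\varepsilon$, and each machine uses
\[
O(\sigma^2L^{10}N/M)\ \text{observations}\qquad\text{and}\qquad
O\bigl(\sigma^2L^{12}(1+s^2L^8/M)\bigr)\ \text{draws}.
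\]
The data are fixed, and the model need not be correct. For well-conditioned
logistic regression, $\sigma=O(1)$ and $n_0=O(d^2)$. The shards can then have size
$d^2$ up to logarithms, however large $N$ is. To our knowledge this is the first
guarantee for a rule that uses only subposterior draws, outside the Gaussian case,
whose overhead is polylogarithmic in both $M$ and $1/\varepsilon$.

Two restrictions should be stated at once. The guarantee includes the randomness of
the shards, so each further independent draw needs fresh shards. Also, our
conditions force the target marginal to be approximately Gaussian. The difficulty
is to locate it from shards that may be far smaller than $\sqrt N$, and then to
reproduce it to an accuracy that may be finer than any power of $1/N$.

Below we (1) define the sampling stage, (2) give the combination rule, (3) count
its cost, (4) prove the error bound, and (5) verify the conditions for several
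models and prove two lower bounds. One of the models is infinite-dimensional, a
case left open in \cite{NWX}.

\section{Embarrassingly Parallel MCMC with Random Shards}
Let $\pi(\theta)\propto p(\theta)\prod_{i=1}^Np(x_i|\theta)$ on $\R^d$. Fix an
$s\times d$ matrix $A$ of rank $s$. The target is the law $\pi_A$ of $A\theta$
under $\pi$. For $\lambda\ge1$, a \emph{$\lambda$-shard} is a random set $S$ that
contains each index independently with probability $1/\lambda$. Its subposterior
has the underweighted prior of \cite{NWX}:
\begin{equation}
p_S(\theta)\propto p(\theta)^{1/\lambda}\prod_{i\in S}p(x_i|\theta).
\end{equation}
Given $\varepsilon\in(0,1/2)$, a noise level $\sigma\ge1$ and a large absolute
constant $C_0$, set
\begin{equation}\label{eq:params}
L=\lceil C_0\log(N/\varepsilon)\rceil,\quad \bM=\max(M,s^2L^8),\quad
K=\lceil\sigma^2\bM L^9\rceil,\quad \lambda_j=1+j^2\bM .
\end{equation}
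A \emph{job} consists of the following two steps for each $j=1,\dots,L$:
\begin{enumerate}
\item draw a $\lambda_j$-shard $S_j$;
\item draw $\theta_{j1},\dots,\theta_{jL}$ independently from $p_{S_j}$, and report
$X_{jl}=A\theta_{jl}$.
\end{enumerate}
We run $L+2$ batches of $K$ independent jobs and spread them evenly over the
machines. If a subposterior is improper, the job may report anything. The analysis
treats the draws as exact and independent given the shard. Any MCMC method may be
used to produce them. If the joint law of all reports is within $\varepsilon'$ of
this ideal, the final error grows by at most $\varepsilon'$.

\section{Combining Subposterior Samples}
The output will be the sum of two independent vectors. One carries the mean of
$\pi_A$ and about half of its covariance. The other carries the rest of the
covariance and the higher cumulants. Throughout, $t\cdot x=\sum_kt_kx_k$ without
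complex conjugation, $|\cdot|$ is the Euclidean or Hermitian norm, and $[x]$ is the
real number $x$ clipped to $[-1,1]$.

\subsection{Extrapolating the cumulants}
Put $w_j=2(-1)^{j+1}\binom{2L}{L+j}/\binom{2L}{L}$. A central difference of order
$2L$ annihilates polynomials of lower degree. Applying it to
$x\mapsto q(1+x^2\bM)$ gives
\begin{equation}\label{eq:weights}
|w_j|\le2,\qquad \sum_{j=1}^Lw_jq(\lambda_j)=q(1)
\quad\text{for every polynomial $q$ of degree less than $L$.}
\end{equation}
We summarize a job by a vector $U$ and a polynomial $P$ on $\C^s$:
\begin{equation}\label{eq:UP}
U=\sum_{j=1}^Lw_jX_{j1},\qquad
P(t)=\sum_{j=1}^Lw_j\sum_{k=2}^L\frac{\lambda_j^{1-k}}{k\cdot k!}(t\cdot Y_{jk})^k,
\qquad Y_{jk}=\sum_{l=1}^ke^{2\pi\ii l/k}X_{jl}.
\end{equation}
Given the shard, the cumulants of $t\cdot Y_{jk}$ of order below $k$ vanish. Hence
$(t\cdot Y_{jk})^k/k$ is unbiased for the $k$th cumulant of $t\cdot X_{j1}$, which
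is Good's formula \cite{Good}. We will show that $t\cdot U+P(t)$ is almost unbiased
for the cumulant generating function of the target.

\subsection{Absorbing the noise in the mean}
The average of $U$ over a batch has error far above $\varepsilon$. To absorb it we
use random multipliers $\xi$ with density
\begin{equation}\label{eq:xi}
\bigl(1+[z/2L]\bigr)\,\cN(z\,|\,0,2L),
\end{equation}
obtained from a Gaussian by a biased sign flip. Without the clipping, the Fourier
transform of \eqref{eq:xi} would be $(1+\ii\omega)e^{-L\omega^2}$. The transform of
$\sum_i\xi_iy_i$ is therefore nearly $\prod_i(1+\ii t\cdot y_i)$ times a Gaussian
factor that we know and can compensate. With a Poisson number of i.i.d.\ terms, the
expectation of this product depends on the law of $y_i$ only through its mean.

\subsection{Correcting the shape}
Given a pilot covariance $\Sigma_0$, let
\begin{equation}\label{eq:zeta}
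Z,Z'\sim\cN(0,\Sigma_0/2)\ \text{independently},\qquad
\zeta=2\Sigma_0^{-1}(Z+\ii Z').
\end{equation}
For a polynomial $g$ define
$\cH g(x)=\cN(x|0,\Sigma_0/2)\,\E[g(\zeta)\mid Z=x]$. A Gaussian shift and the
rotation invariance of $\zeta$ give
\begin{equation}\label{eq:H}
\int e^{\ii t\cdot x}\,\cH g(x)\,dx=g(\ii t)\,e^{-t\cdot\Sigma_0t/4},\qquad
\|\cH g\|_{L^1}\le\E|g(\zeta)|.
\end{equation}
When $g(\zeta)$ stays near one, we can sample from $\re\cH g$ by rejection. We take
for $g$ an almost unbiased estimate of the exponential of the missing cumulants.
Algorithm~\ref{alg} assembles the steps. It sees neither the model nor the data.

\begin{algorithm}[h]
\caption{Posterior Sampling via Extrapolated Subposterior Cumulants}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $L+2$ batches of $K$ pairs $(U,P)$
\STATE From the first batch, let $b_0$ be the average of $U$, and let
$\frac12t\cdot\Sigma_0t$ be the average of the quadratic part of $P(t)$
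\STATE Draw $J\sim\mathrm{Poisson}(K/2)$; if $J>K$, return $b_0$
\STATE From the second batch, set $y_i=2(U_i-b_0)/K$ for $i\le J$
\STATE Set $\Sigma_1=\frac12\Sigma_0-2L\sum_{i\le J}y_iy_i^\top$; if $\Sigma_1$ is
not positive definite, return $b_0$
\STATE Draw $\xi_1,\dots,\xi_J$ independently from \eqref{eq:xi}, then
$X_{\rm loc}\sim\cN(b_0+\sum_{i\le J}\xi_iy_i,\ \Sigma_1)$
\STATE For $l=1,\dots,L$, let $R_l(t)$ be the average of
$P(t)-\frac12t\cdot\Sigma_0t$ over batch $l+2$
\STATE Let $g=1+\sum_{k=1}^LR_1\cdots R_k/k!$
\REPEAT
\STATE Draw $(Z,\zeta)$ as in \eqref{eq:zeta}; accept with probability
$\frac12\bigl(1+[\re g(\zeta)-1]\bigr)$
\UNTIL{a draw is accepted}
\RETURN $X_{\rm loc}+Z$
\end{algorithmic}
\end{algorithm}

\section{Method Complexity}\label{sec:cost}
The shards of one job have expected total size $\sum_jN/\lambda_j\le2N/\bM$, and a
machine receives $O(\sigma^2L^{10}\bM/M)$ jobs. So it stores $O(\sigma^2L^{10}N/M)$
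observations in expectation and sends $O(\sigma^2L^{12}\bM/M)$ vectors in $\R^s$.
For $\sigma=O(1)$ and $M\ge s^2$, these are within logarithmic factors of $N/M$
observations and a single draw.

Charge each draw the size of its shard. A machine then pays $O(\sigma^2L^{11}N/M)$
in expectation, against $N$ for one full-data draw. If the sampler needs comparably
many passes over its data for a subposterior and for the posterior, the sampling
time falls by a factor of order $M/(\sigma^2L^{11})$, burn-in included.

The polynomials in Algorithm~\ref{alg} are only evaluated, through \eqref{eq:UP},
and never expanded. The preparation and each rejection trial take
$\sigma^2\bM s^2L^{O(1)}$ arithmetic operations. The proof of
Lemma~\ref{lem:shape} shows that, with high probability, about half of the trials
are accepted.

\section{Theoretical Results}\label{sec:theory}
We first show that subposterior cumulants are, up to a tiny error, analytic
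functions of the shard and the temperature. This controls the bias and the
fluctuations of a job. We then analyze the two summands of the output and convert
the result to total variation.

\subsection{Assumptions and conventions}
Write $\ell_0=-\log p(\theta)$ and $\ell_i=-\log p(x_i|\theta)$. For a
$\lambda$-shard $S$ put
\[
F=\frac1N\sum_{i=0}^N\ell_i,\qquad
\Delta_S=\frac1N\sum_{i=1}^N(\lambda1_{i\in S}-1)\nabla\ell_i .
\]
Let $B=\{z\in\C^d:|z|<r\}$ and $\nB{h}=\sup_B|h|$. We call the problem
\emph{$(n_0,\sigma)$-regular} if the following hold in some affine coordinates and
for some $r\in(0,1]$.
\begin{enumerate}
\item[(A1)] The functions $\ell_0,\dots,\ell_N$ are convex on $\R^d$ and extend
holomorphically from $B\cap\R^d$ to $B$.
\item[(A2)] $\nabla F(0)=0$ and $H:=\nabla^2F(0)\succeq I$. Moreover
$\|\nabla^2F-H\|_{\rm op}\le1$ on $B$, and $s+\tr H^{-1}\le r^2n_0$.
\item[(A3)] $N^{-1}\sum_{i\ge1}|v\cdot\nabla\ell_i(z)|^2\le\sigma^2|v|^2$ for all
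$v\in\C^d$ and $z\in B$.
\item[(A4)] $\max_{i\ge1}\nB{\nabla\ell_i}\le r\sqrt{n_0}$, and
$\E\nB{\Delta_S}\le r\sqrt{n_0\lambda/N}$ for $1\le\lambda\le N$.
\end{enumerate}
Roughly, $n_0$ is the shard size at which a subposterior falls inside the region of
analyticity. Of these quantities the algorithm needs only $\sigma$. In this section
we assume regularity and
\begin{equation}\label{eq:size}
1\le\sigma\le N,\qquad N\ge n_0L^7\bM .
\end{equation}
The letters $c,C$ denote positive absolute constants that do not depend on $C_0$,
so $L$ may be assumed larger than any of them. A quantity is \emph{negligible} if
its size is at most $N^Ce^{-cL}$. The total number of draws is at most $N^C$. For
random variables, $\|\cdot\|_p$ is the $p$th moment norm.

Algorithm~\ref{alg} commutes with invertible affine maps of $\R^s$. We may
therefore assume $AH^{-1}A^\top=I_s$, which implies $A^\top A\preceq H$. Pass to
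coordinates in which the squared norm is $(|\theta|^2+|A\theta|^2)/2$. Then
$H\succeq I$ still holds and $\|A\|_{\rm op}\le\sqrt2$. The trace of $H^{-1}$ is
replaced by its average with $s$, and gradients grow by at most $\sqrt2$. Next
shrink $r$ by an absolute factor. By the Schwarz lemma we can arrange that
$\|\nabla^2F-H\|_{\rm op}\le\eta/2$ on $B$, where $\eta=10^{-6}$. These changes
multiply $n_0$ and $\sigma$ by absolute constants. Finally, rescale the reports to
$X=\sqrt NA\theta$, and set
\[
Q=H^{-1},\quad d_*=\tr Q,\quad W_0(z)=\nabla F(z)-Hz,\quad D=sL^4,\quad
\rho=\sqrt D/4 .
\]
Then $\nB{W_0}\le\eta r/2$. For $1\le\lambda\le\lambda_L$, \eqref{eq:size} gives
\begin{equation}\label{eq:standing}
N/\lambda\ge cn_0L^5,\qquad \frac\lambda N(D+d_*)\le\eta^2r^2,\qquad
r^2N\ge cs^3L^{15},\qquad K\ge s^2L^{17}.
\end{equation}

\subsection{Analytic dependence on the shard and the temperature}
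Our first lemma approximately solves the Poisson equation of a Langevin diffusion
whose drift and temperature may be complex.

\begin{lemma}\label{lem:poisson}
Let $V:B\to\C^d$ be holomorphic and let $\tau\in\C$, with $\nB V<r/100$ and
$|\tau|(D+d_*)<r^2/100$. Put $\cL f=(z+V)\cdot\nabla f-\tau\tr(Q\nabla^2f)$. Every
bounded holomorphic $h:B\to\C$ can be written as $h=\cE_{V,\tau}h+\cL f+e$, where
$\cE_{V,\tau}h$ is a constant, $f$ is a polynomial, and for $|z|\le r/4$
\[
|\cE_{V,\tau}h|\le4\nB h,\qquad r|\nabla f|\le C\nB h,\qquad |e|\le C2^{-D}\nB h .
\]
The constant $\cE_{V,\tau}h$ is linear in $h$ and holomorphic in $(V,\tau)$. It is
real if $\tau$ is real and $V,h$ are real at real points.
\end{lemma}
\begin{proof}
Rescale to $r=1$. For a power series with homogeneous parts $f_k$, let
$\nw f=\sum_k2^{-k}\max_{|z|=1}|f_k(z)|$. This norm is submultiplicative, and
$\nw f\le2\nB f$.

Suppose $k\ge1$ and $|f_k(z)|\le|z|^k$, and let $|z|=1$. Cauchy's estimate on discs
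of radius $1/k$ gives $|\nabla f_k(z)|\le3k$. For real $v\ne0$ and complex $y$ with
$|y|^{-2}=k^2|v\cdot z|^2+k|v|^2$ we have
\[
|f_k(z+yv)|\le\bigl(1+2|y||v\cdot z|+|y|^2|v|^2\bigr)^{k/2}\le\exp(3/2),
\]
so $|v\cdot\nabla^2f_k(z)v|\le9(k^2|v\cdot z|^2+k|v|^2)$. Write
$Q=\sum_jv_jv_j^\top$, sum over $j$ and use $Q\preceq I$. This yields
$|\tr(Q\nabla^2f_k(z))|\le9k(k+d_*)$.

Let $\Pi$ be truncation to degree at most $D$. On polynomials of such degree define
\[
\mathcal Jg=\sum_{k\ge1}g_k/k,\qquad
\mathcal Kg=\Pi\bigl(V\cdot\nabla\mathcal Jg-\tau\tr(Q\nabla^2\mathcal Jg)\bigr).
\]
The bounds above give $\nw{\nabla\mathcal Jg}\le6\nw g$ and
\[
\nw{\mathcal Kg}\le\bigl(12\nB V+36|\tau|(D+d_*)\bigr)\nw g\le\tfrac12\nw g .
\]
Take $g=(I+\mathcal K)^{-1}\Pi h$ and $f=\mathcal Jg$, so that $\nw g\le4\nB h$.
Since $z\cdot\nabla f=g-g(0)$,
\[
h=g(0)+\cL f+e,\qquad e=(I-\Pi)(h-V\cdot\nabla f).
\]
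Here $\nw e\le C\nB h$ and $e$ has only terms of degree above $D$, which gives the
bound on $|z|\le1/4$. Set $\cE_{V,\tau}h=g(0)$. The remaining claims follow from
the Neumann series, because $\mathcal K$ is linear in $(V,\tau)$.
\end{proof}

For $\nB W<r/200$, $|u|<r/200$ and $|\tau|(D+d_*)<r^2/100$, define the holomorphic
function
\[
\Psi(W,\tau,u)=\tfrac12u\cdot Qu-\int_0^1\cE_{Q(W-yu),\tau}[Qu\cdot W]\,dy .
\]
The integral is at most $4|u|\nB W$ in modulus. By Cauchy's estimate,
\begin{equation}\label{eq:Psi}
\bigl|\text{degree-$k$ part in $u$ of }\Psi-\tfrac12u\cdot Qu\bigr|
\le4\nB W|u|\,(200|u|/r)^{k-1}.
\end{equation}
Write the linear part as $a(W,\tau)\cdot u$. If $\nB W\le\eta r$ and
$|u|\le\eta r$, then \eqref{eq:Psi} gives $|\Psi-a\cdot u|\le|u|^2$. The next lemma
identifies $\Psi$ with a cumulant generating function.

\begin{lemma}\label{lem:cgf}
Let $G$ be convex on $\R^d$ with $\nabla G(\theta)=H\theta+W(\theta)$ on
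$B\cap\R^d$, where $W$ is holomorphic and $\nB W\le\eta r$. Let $\tau\ge1/N$ and
$\tau(D+d_*)\le\eta^2r^2$. Then $\mu\propto e^{-G/\tau}$ is a probability measure
and $\mu(|\theta|>r/12)\le2e^{-D}$. If $\mu^\circ$ denotes $\mu$ conditioned on
$|\theta|\le r/4$, then
\[
\int e^{u\cdot\theta/\tau}\,d\mu^\circ=\exp\bigl(\Psi(W,\tau,u)/\tau+O(e^{-D/4})\bigr)
\qquad(u\in\C^d,\ |u|^2\le\tau D/8).
\]
\end{lemma}
\begin{proof}
Rescale to $r=1$, which preserves $\tau\ge1/N$. The map $-QW$ has a real fixed
point in $|\theta|\le\eta$. This is a critical point of $G$ with positive definite
Hessian, so $G$ is coercive and $\mu$ is well defined.

For real $|u|\le\eta$, let $\mu_u^\circ\propto e^{u\cdot\theta/\tau}\mu^\circ$. The
vector field $Q\theta\,e^{|\theta|^2/4\tau}$ points outward on the sphere
$|\theta|=1/4$. The divergence theorem therefore gives
\[
\int\Bigl(|\theta|^2+\theta\cdot Q(W-u)-\tau d_*-\tfrac12\theta\cdot Q\theta\Bigr)
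e^{|\theta|^2/4\tau}\,d\mu_u^\circ\le0 .
\]
The bracket is at least $|\theta|^2/2-\eta$. So the integrand is at least
$-\eta e^{\eta/2\tau}$ everywhere, and at least $\eta e^{1/(576\tau)}$ when
$|\theta|>1/12$. It follows that
\begin{equation}\label{eq:tail}
\mu_u^\circ(|\theta|>1/12)\le e^{-D}.
\end{equation}
For a log-concave probability measure, a centered ball $E$ and $t\ge1$, Lov\'asz
and Simonovits \cite{LS} prove $1-\mu(tE)\le(1-\mu(E))^{(t+1)/2}$. Let
$\alpha=\mu(|\theta|\le1/12)$. Taking $t=3$, and \eqref{eq:tail} with $u=0$, we get
\[
\alpha(2-\alpha)\le\mu(|\theta|\le1/4)\le\alpha/(1-e^{-D}).
\]
Hence $1-\alpha\le2e^{-D}$.

Now let $u$ be as in the statement, so $|u|\le\eta$. For $y\in[0,1]$ put
$\nu_y=e^{yu\cdot\theta/\tau}\mu^\circ$. Let $m(y)$ be the total mass of this
complex measure and $\bar m(y)$ its total variation. Take $\cL$ with $V=Q(W-yu)$.
Fix a smooth radial cutoff $\chi$ that equals $1$ on $|\theta|\le1/12$ and vanishes
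for $|\theta|\ge1/5$. Integration by parts gives
$\int\chi\cL f\,d\nu_y=\tau\int Q\nabla\chi\cdot\nabla f\,d\nu_y$. With
\eqref{eq:tail} this implies
\[
\Bigl|\int\cL f\,d\nu_y\Bigr|\le Ce^{-D}\,\bar m(y)
\sup_{|\theta|\le1/4}\bigl(|\cL f|+|\nabla f|\bigr).
\]
Apply this to the polynomial of Lemma~\ref{lem:poisson} for $h=Qu\cdot W$. Apply it
also to $f=u\cdot\theta$, for which $\cL f=u\cdot\theta+h-yu\cdot Qu$. Together
they give
\[
\tau m'(y)=\int u\cdot\theta\,d\nu_y
=(yu\cdot Qu-\cE_{V,\tau}h)\,m(y)+O(2^{-D}\bar m(y)).
\]
The coefficient of $m(y)$ is $\frac d{dy}\Psi(yu)$, where we suppress $W$ and
$\tau$. Thus
\begin{equation}\label{eq:ode}
\Bigl|\frac d{dy}\bigl(m(y)e^{-\Psi(yu)/\tau}\bigr)\Bigr|
\le CN2^{-D}\,\bar m(y)\,e^{-\re\Psi(yu)/\tau}.
\end{equation}
For real $u$ we have $\bar m=m$, and Gr\"onwall's inequality proves the claim. For
complex $u$, the real case gives $\bar m(y)\le2e^{\Psi(y\re u)/\tau}$. Since $a$ is
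real, $\Psi(y\re u)-\re\Psi(yu)\le2|u|^2\le\tau D/4$. The right side of
\eqref{eq:ode} is then at most $CN2^{-D}e^{D/4}\le e^{-D/4}$. Integrate over $y$.
\end{proof}

\subsection{Bias and fluctuations of a job}
Call a shard \emph{good} if $\nB{\Delta_S}\le\eta r/2$. For independent centered
vectors $V_i$ in a Banach space and $p\ge2$, the $p$th moment norm of
$\|\sum_iV_i\|$ is at most $Cp$ times the sum of $\E\|\sum_iV_i\|$ and the $p$th
moment norm of $\max_i\|V_i\|$ \cite[Theorem~6.20]{LT}. By (A4) and
\eqref{eq:standing}, for $\lambda\le\lambda_L$ and $p=L^2$,
\begin{equation}\label{eq:good}
(\E\nB{\Delta_S}^p)^{1/p}\le CrL^{-1/2}\le\frac{\eta r}{4e},
\qquad\text{so}\qquad \mathbb P(\nB{\Delta_S}>\eta r/4)\le e^{-L^2}.
\end{equation}
For a good shard, Lemma~\ref{lem:cgf} applies to $p_S$ with $\tau=\lambda/N$ and
$W=W_0+\Delta_S$. Taking $u=A^\top t/\sqrt N$, we obtain for complex
$|t|\le\rho\sqrt\lambda$
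\begin{equation}\label{eq:LamS}
\Lambda_S(t):=\lambda\log\E_{p_S^\circ}e^{t\cdot X/\lambda}
=N\Psi\bigl(W_0+\Delta_S,\lambda/N,A^\top t/\sqrt N\bigr)+O(Ne^{-D/4}).
\end{equation}
When $\lambda=1$ this is the cumulant generating function $\Lambda$ of $X$ under
$\pi^\circ$. Let $b$ and $\Sigma$ be the corresponding mean and covariance. By
\eqref{eq:standing}, $\rho^3/(r\sqrt N)\le C/L$. So \eqref{eq:Psi} gives
\begin{equation}\label{eq:Lam}
\|\Sigma-I\|_{\rm op}\le\tfrac1{100},\qquad
\bigl|\Lambda(t)-b\cdot t-\tfrac12t\cdot\Sigma t\bigr|\le C/L\quad(|t|\le\rho).
\end{equation}
It also shows that the terms of $\Lambda$ of degree above $L$ have a negligible sum
on this ball. We can now prove the identity behind the method.

\begin{lemma}\label{lem:extrap}
Uniformly over complex $|t|\le\rho$, the difference
\[
\Lambda(t)-\sum_{j=1}^Lw_j\,\E\bigl[\Lambda_{S_j}(t)\mid S_j\text{ is good}\bigr]
\]
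is negligible.
\end{lemma}
\begin{proof}
Fix $t$ and let $\Theta(\Delta,y)=N\Psi(W_0+\Delta,(1+y)/N,A^\top t/\sqrt N)$. This
function is holomorphic and bounded by $N$ on the unit ball of the norm
\[
\nu(\Delta,y)=\max\Bigl\{\frac{\nB\Delta}{\eta r},\ \frac{|y|(D+d_*)}{\eta r^2N}\Bigr\}.
\]
Its homogeneous Taylor terms satisfy $|\Theta_k|\le N\nu^k$. Put
$\Theta_{<L}=\sum_{k<L}\Theta_k$ and evaluate at $(\Delta_S,\lambda-1)$, with
$\lambda\le\lambda_L$. On a good shard $\nu\le1/2$, so
$|\Theta-\Theta_{<L}|\le2N2^{-L}$. On any other shard
$\nu=\nB{\Delta_S}/\eta r>1/2$, so $|\Theta_{<L}|\le NL(2\nu)^{L^2}$. By
\eqref{eq:good} and \eqref{eq:LamS}, the conditional mean
$\E[\Lambda_S(t)\mid\text{good}]$ differs negligibly from
\[
q(\lambda):=\E\,\Theta_{<L}(\Delta_S,\lambda-1).
\]
Now $\Theta_k(\Delta_S,\lambda-1)$ is a form of degree $k$ in $\lambda-1$ and the
independent variables $\lambda1_{i\in S}-1$. Its coefficients do not depend on
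$\lambda$. For $m\ge1$ we have $\E(\lambda1_{i\in S})^m=\lambda^{m-1}$, so
$\E(\lambda1_{i\in S}-1)^m$ is a polynomial in $\lambda$ of degree less than $m$.
Therefore $q$ is a polynomial of degree less than $L$. At $\lambda=1$ the shard is
the whole data set, so $q(1)=\Theta(0,0)=\Lambda(t)+O(Ne^{-D/4})$. Apply
\eqref{eq:weights}.
\end{proof}

An \emph{ideal job} conditions each shard on being good and draws from $p_S^\circ$.
By \eqref{eq:good} and Lemma~\ref{lem:cgf}, making all jobs ideal changes their
joint law negligibly. We do so from now on.

\begin{lemma}\label{lem:job}
For an ideal job and $|t|\le\rho$, both $\E U-b$ and $\E P(t)-\Lambda(t)+b\cdot t$
are negligible. For real unit vectors $v$,
\[
\|v\cdot(U-\E U)\|_L\le\beta:=C\sigma L^{7/2}\bM^{1/2},\qquad
\|P(t)\|_L\le CL^3|t|^2 .
\]
The last bound also holds for the quadratic part of $P$.
\end{lemma}
\begin{proof}
By Good's formula, $t\cdot\E U+\E P(t)$ is the Taylor polynomial of degree $L$ of
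the weighted sum in Lemma~\ref{lem:extrap}. That lemma and Cauchy's estimate give
the first claim.

Fix $\lambda=\lambda_j$, and put $n=N/\lambda$ and
$b_S=\sqrt NA\,a(W_0+\Delta_S,\lambda/N)$. For a good shard and real $|y|\le\rho$,
\eqref{eq:LamS} gives
$\E_{p_S^\circ}\exp(y\,v\cdot(X-b_S)/\sqrt\lambda)\le e^{2y^2+1}$. Hence
\begin{equation}\label{eq:within}
\|v\cdot(X-b_S)\|_p\le C\sqrt{p\lambda}\qquad(1\le p\le L^2).
\end{equation}
Subtracting $b_S$ from every draw does not change $Y_{jk}$. So
$\|t\cdot Y_{jk}\|_{kL}\le Ck|t|\sqrt{kL\lambda}$, and the $(j,k)$ term of $P(t)$
has $L$th moment norm at most $\lambda(CL|t|/\sqrt\lambda)^k$. Since
$CL\rho/\sqrt\lambda\le1/2$, summing over $k\ge2$ and $j$ proves the bounds on $P$.

It remains to control $b_S$. Write $v\cdot b_S=\Phi(\Delta_S)$, where $\Phi$ is
holomorphic and bounded by $Cr\sqrt N$ on $\nB\Delta<r/400$. Let
$T(S)=\Phi(\Delta_S)$ for good shards and $T(S)=0$ otherwise. Put
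$T_i=T(S\cup\{i\})-T(S\setminus\{i\})$. Adding the index $i$ changes $\Delta_S$ by
$h_i=\nabla\ell_i/n$, and $\nB{h_i}\le r\sqrt{n_0}/n\le\eta r/4$. If
$\nB{\Delta_S}\le\eta r/4$, both sets are good, and Cauchy's estimates give
\[
T_i=\Phi'(\Delta_S)h_i+O(\sqrt N\,rn_0/n^2),\qquad \|\Phi'(\Delta_S)\|\le C\sqrt N .
\]
By (A3), $\nB{\sum_ic_ih_i}\le\sigma\sqrt N/n$ whenever $\sum_i|c_i|^2\le1$. By
duality, $\sum_i|\Phi'(\Delta_S)h_i|^2\le C\sigma^2\lambda^2$. On this event,
therefore, $\sum_iT_i^2\le C\sigma^2\lambda^2$ and $|T_i|\le C\sqrt\lambda$. Its
complement has probability at most $e^{-L^2}$, and there $|T_i|\le C\sqrt N$. Thus
\[
\Bigl\|\sum_iT_i^2\Bigr\|_{L/2}\le C\sigma^2\lambda^2,\qquad \|T_i\|_L\le C\sqrt\lambda .
\]
Reveal the indicators $1_{i\in S}$ in order. The martingale differences of $T$ are
$\delta_i=(1_{i\in S}-1/\lambda)\E[T_i|\mathcal F_{i-1}]$. We use the
Burkholder--Rosenthal inequality \cite{Hit} and the dual Doob inequality
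\cite{Burk}, which state for $p\ge2$ and $V_i\ge0$ that
\begin{gather*}
\Bigl\|\sum_i\delta_i\Bigr\|_p\le Cp\Bigl(\Bigl\|\sum_i\E[\delta_i^2|\mathcal F_{i-1}]
\Bigr\|_{p/2}^{1/2}+\bigl\|\max_i|\delta_i|\bigr\|_p\Bigr),\\
\Bigl\|\sum_i\E[V_i|\mathcal F_{i-1}]\Bigr\|_{p/2}\le p\,\Bigl\|\sum_iV_i\Bigr\|_{p/2}.
\end{gather*}
Take $p=L$ and $V_i=T_i^2/\lambda$, and note that $N^{1/L}\le e$. We get
$\|T-\E T\|_L\le C\sigma L^{3/2}\sqrt\lambda$. Conditioning on a good shard costs
at most a factor of two. Add \eqref{eq:within} and use
$\sum_j|w_j|\sqrt{\lambda_j}\le CL^2\bM^{1/2}$.
\end{proof}

\subsection{The law of the output}
By the Marcinkiewicz--Zygmund inequality, averaging $K$ i.i.d.\ centered variables
multiplies the $L$th moment norm by at most $C\sqrt{L/K}$. We have
$\beta^2\le CK/L^2$ and $K\ge s^2L^{17}$. Lemma~\ref{lem:job} and Markov's
inequality then show that, outside an event of negligible probability,
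\begin{equation}\label{eq:pilot}
|b_0-\E U|\le\sqrt s,\qquad \|\Sigma_0-\Sigma\|_{\rm Frob}\le L^{-2}.
\end{equation}
We condition on such a pilot. The real and imaginary parts of $\zeta$ then have
covariance at most $3I$.

\begin{lemma}\label{lem:loc}
Algorithm~\ref{alg} stops early with negligible probability, and the law of
$X_{\rm loc}$ is at negligible $L^1$ distance from $\cN(b,\Sigma_0/2)$.
\end{lemma}
\begin{proof}
Condition each $U_i$ on $|U_i-\E U|\le e\beta\sqrt s$, an event of probability at
least $1-e^{-L}$. This changes the joint law and the mean negligibly, and at most
doubles second moments about $\E U$. Extend the conditioned $U_i$ to an infinite
i.i.d.\ sequence, with mean $b'$.

The matrix Chernoff bound \cite{Tropp} concerns a sum of independent positive
semidefinite $s\times s$ matrices of norm at most $R$, whose mean has norm at most
$m$. It states that the sum has norm above $x\ge m$ with probability at most
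$s(em/x)^{x/R}$. Take $R=e^2\beta^2s$, $m=2K\beta^2$ and $x=8m$. With
\eqref{eq:pilot} this gives $\sum_{i\le K}y_iy_i^\top\preceq CL^{-2}I$ except with
probability $se^{-K/s}$. Also $\mathbb P(J>K)\le e^{-cK}$. So the algorithm stops
early with probability at most $e^{-csL^{17}}$.

Density \eqref{eq:xi} is within $e^{-L}$ in $L^1$ of its unclipped version. Given
$J$ and the $y_i$, with no early stop, the law of $X_{\rm loc}-b_0$ is therefore
negligibly far from the signed density with Fourier transform
\[
e^{-t\cdot\Sigma_1t/2}\prod_{i\le J}(1+\ii t\cdot y_i)e^{-L(t\cdot y_i)^2}
=e^{-t\cdot\Sigma_0t/4}g_0(\ii t),\qquad g_0(t)=\prod_{i\le J}(1+t\cdot y_i).
\]
This is $\cH g_0$, which is defined even after an early stop. Since $J$ is Poisson,
$\E g_0(t)=e^{t\cdot(b'-b_0)}$ and
\[
\E|g_0(\zeta)|^2=\E\exp\Bigl(\tfrac K2\,\E\bigl[|1+\zeta\cdot y_1|^2-1\mid\zeta\bigr]\Bigr)
\le\E\exp\bigl(3\sqrt s|\zeta|+C|\zeta|^2/L^2\bigr)\le e^{Cs}.
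\]
Thus $\E\cH g_0=\cN(b'-b_0,\Sigma_0/2)$ exactly. By \eqref{eq:H} and
Cauchy--Schwarz, early stops contribute at most $e^{Cs-csL^{17}}$ to this average
in $L^1$. Finally, $b'-b$ is negligible.
\end{proof}

For the second summand, define
\[
h(t)=\exp\bigl(\Lambda(t)-b\cdot t-\tfrac12t\cdot\Sigma_0t\bigr),\qquad
q(t)=\tfrac12t\cdot(\Sigma-\Sigma_0)t .
\]
On $|t|\le\rho$, \eqref{eq:Lam} and \eqref{eq:pilot} give $|\log h-q|\le C/L$ and
$|q|\le\rho^2/L^2$. Let $h_*$ be the Taylor polynomial of $h$ of degree
$m=\lfloor\rho^2/1000\rfloor$. Cauchy's estimate gives
\begin{equation}\label{eq:hstar}
|h(t)-h_*(t)|\le e^{1+\rho^2/L^2}2^{-m}\le e^{-cD}\qquad(|t|\le\rho/2).
\end{equation}
We also need a growth bound. Suppose a polynomial of degree at most $m$, with
values in a Banach space, has norm at most $e^{1+\rho^2/L^2}$ on $|t|\le\rho/2$. By
the maximum principle, its norm at a point with $|t|>\rho/2$ is at most
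\begin{equation}\label{eq:growth}
e^{1+\rho^2/L^2}(2|t|/\rho)^m\le e^{|t|^2/100},\qquad\text{and}\qquad
\E\bigl[e^{|\zeta|^2/50};\,|\zeta|>\rho/2\bigr]\le e^{-cD}.
\end{equation}
In particular this applies to $h_*$.

\begin{lemma}\label{lem:shape}
The law of the accepted $Z$ is at negligible $L^1$ distance from $\cH h_*$, and
$\E|h_*(\zeta)|^2\le C$.
\end{lemma}
\begin{proof}
The variable $q(\zeta)$ is a centered Gaussian quadratic form whose matrix has
Frobenius norm at most $CL^{-2}$. Hence $\E e^{2|q(\zeta)|}\le C$ and
$\mathbb P(|q(\zeta)|>1/4)\le Ce^{-cL^2}$. With \eqref{eq:hstar} and
\eqref{eq:growth}, this bounds $\E|h_*(\zeta)|^2$.

For fixed $|t|\le\rho/2$, Lemma~\ref{lem:job} and \eqref{eq:Lam} give
\[
\|R_l(t)-q(t)\|_L\le C/L+C\sqrt{L/K}\,L^3\rho^2\le C/L .
\]
So $\max_l|R_l(\zeta)|\le1/2$ outside an event of negligible probability, and then
$|g(\zeta)-1|\le e^{1/2}-1<1$. The batches are independent, so
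$\|g(t)\|_2\le e^{1+|q(t)|}$ for $|t|\le\rho/2$. The degree of $g$ is at most
$L^2\le m$. Thus \eqref{eq:growth} applies to $g$ with the norm $\|\cdot\|_2$, and
$\E|g(\zeta)|^2\le C$. By Cauchy--Schwarz,
\[
\delta:=\E\bigl[|g(\zeta)-1|;\ |g(\zeta)-1|>1\bigr]
\]
is negligible.

Given the batches, the accepted $Z$ has density proportional to
\[
f_1(x)=\cN(x|0,\Sigma_0/2)\,\E\bigl[1+[\re g(\zeta)-1]\bigm|Z=x\bigr].
\]
The function $f_2=\re\cH g$ has integral $g(0)=1$, so
$\|f_1/\!\int\!f_1-f_2\|_{L^1}\le2\|f_1-f_2\|_{L^1}$. Averaging over the batches
shows that the law of $Z$ is within $2\delta$ of $\cH\bar g$, where
\[
\bar g=\E g=\sum_{k=0}^L\bar R^k/k!,\qquad \bar R=\E R_1 .
\]
Here $\bar R$ has real coefficients. On $|t|\le\rho/2$, the difference
$\bar R-\log h$ is negligible by Lemma~\ref{lem:job}, and
$|\bar g-e^{\bar R}|\le2^{-L}e^{2|\bar R|}\le2^{-L}e^{2+2|q|}$. Outside this ball
use \eqref{eq:growth}. It follows that $\E|\bar g(\zeta)-h_*(\zeta)|$ is
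negligible, and \eqref{eq:H} completes the proof.
\end{proof}

We have now matched the characteristic function of the target on a ball. The last
lemma shows that this is enough.

\begin{lemma}\label{lem:invert}
Let $f$ be the density of $X$ under $\pi^\circ$, and let
$f_*=\cN(b,\Sigma_0/2)*\cH h_*$. Then $\|f-f_*\|_{L^1}$ is negligible.
\end{lemma}
\begin{proof}
We claim that $|\hat f(t)-\hat f_*(t)|\le e^{-cD}$ for all real $t$. By
\eqref{eq:H}, $\hat f_*(t)=e^{\ii b\cdot t-t\cdot\Sigma_0t/2}h_*(\ii t)$. For
$|t|\le\rho/2$ the claim is \eqref{eq:hstar}. For $|t|>\rho/2$, \eqref{eq:growth}
gives $|\hat f_*(t)|\le e^{-cD}$, and we must bound $\hat f(t)$.

Let $w=QA^\top t/(|t|\sqrt N)$. Then $N|w|^2\le1$ and $Nw\cdot Hw=1$, and
translating $\theta$ by $w$ translates $X$ by $t/|t|$. With the cutoff $\chi$ from
the proof of Lemma~\ref{lem:cgf} and the holomorphic extension of $\pi$, put
\[
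I(z)=\int\chi(\theta/r)\,e^{\ii t\cdot\sqrt NA(\theta+zw)}\,\pi(\theta+zw)\,d\theta .
\]
Then $I(0)=\hat f(t)+O(e^{-D})$. For $0\le y\le\rho/4$, the point $\theta+\ii yw$
stays in $B$, and Taylor's formula gives
$|\pi(\theta+\ii yw)|\le e^{y^2}\pi(\theta)$. In $I'(z)$, integration by parts
moves the derivative onto the cutoff, whose gradient is supported in
$|\theta|\ge r/12$. Hence $|I'(\ii y)|\le Ce^{y^2-D}$. Also
$|I(\ii\rho/4)|\le e^{\rho^2/16-\rho|t|/4}\le e^{-\rho^2/16}$. This proves the claim.

Let $\gamma=\cN(0,e^{-2L}I)$. Fourier inversion gives
$\sup|(f-f_*)*\gamma|\le e^{sL-cD}$. The integral of this function over the ball of
radius $N^2$ about $b$ is therefore negligible. Outside the ball, $f*\gamma$ has
negligible mass because $|X|\le\sqrt N$ under $\pi^\circ$. So does $|f_**\gamma|$,
by the definition of $\cH$, Gaussian tails and $\E|h_*(\zeta)|^2\le C$.

It remains to remove $\gamma$. Since $\|\cH h_*\|_{L^1}\le C$, the Gaussian factor
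in $f_*$ gives $\|f_*-f_**\gamma\|_{L^1}\le Cse^{-L}$. Translating $\theta$ by
$QA^\top y/\sqrt N$ translates $X$ by $y\in\R^s$. Within $|\theta|\le r/4$ it
changes $NF$ by at most $C\sqrt N|y|$, because $\nabla F=H\theta+W_0$. By
\eqref{eq:tail}, $\|f-f(\cdot-y)\|_{L^1}\le C\sqrt N|y|+Ce^{-D}$. Hence
$\|f-f*\gamma\|_{L^1}$ is negligible as well.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$0<\varepsilon<1/2$, $L=\lceil C_0\log(N/\varepsilon)\rceil$ and $1\le\sigma\le N$.
Suppose that the problem is $(n_0,\sigma)$-regular and that
\[
N\ge n_0L^7\max(M,s^2L^8).
\]
Then the output $\widehat X$ of Algorithm~\ref{alg} satisfies
\[
\sup_E\bigl|\mathbb P(\widehat X\in E)-\pi_A(E)\bigr|\le\varepsilon .
\]
The data are fixed, and the probability is over the shards, the subposterior draws
and the combination step. Each of the $M$ machines stores $O(\sigma^2L^{10}N/M)$
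observations in expectation and sends $O(\sigma^2L^{12}(1+s^2L^8/M))$ draws in a
single message.
\end{theorem}
\begin{proof}
Making the jobs ideal and assuming \eqref{eq:pilot} have negligible cost. Given the
pilot, $X_{\rm loc}$ and $Z$ are built from independent inputs. By
Lemmas~\ref{lem:loc} and~\ref{lem:shape}, the law of their sum is negligibly far
from $f_*$. By Lemma~\ref{lem:invert} it is negligibly far from $f$, and by
Lemma~\ref{lem:cgf} from the law of $X$ under $\pi$. The total error is at most
$N^Ce^{-cL}$, which is below $\varepsilon$ for large $C_0$. The costs were counted
in Section~\ref{sec:cost}.
\end{proof}

\section{Method Scope}
\subsection{Models that are covered}
Regularity follows from familiar derivative bounds.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(a)] Suppose that (A1) and (A3) hold with $\sigma\ge1$, that $\nabla F(0)=0$
and $H=I$, and that on $B$ we have $\|\nabla^2F-I\|_{\rm op}\le1$,
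$|\nabla\ell_i|\le\sigma\sqrt d$ and $\|\nabla^2\ell_i\|_{\rm op}\le\kappa$ for
$i\ge1$. Then the problem is regular with $n_0=Cd(\sigma^2/r^2+\kappa^2)$.
\item[(b)] Consider logistic regression with a Gaussian prior. Suppose that, in
coordinates where $H\succeq I$, the covariates satisfy $|\phi_i|\le\Gamma$ and
$N^{-1}\sum_i\phi_i\phi_i^\top\preceq\sigma^2I$, with $\Gamma,\sigma\ge1$. Then the
problem is regular with $n_0=4\sigma^4\Gamma^2(4\Gamma^2+s+\tr H^{-1})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Only the last part of (A4) needs an argument. Put $n=N/\lambda$. We have
$\E|\Delta_S(0)|\le\sigma\sqrt{d/n}$. The functions
$v\cdot(\nabla\ell_i(z)-\nabla\ell_i(0))$ are $\kappa r$-Lipschitz in each of $v$
and $z/r$, which range over unit balls of $\C^d$. Symmetrization and Dudley's
entropy bound give $\E\nB{\Delta_S-\Delta_S(0)}\le C\kappa r\sqrt{d/n}$.

(b) Center at the mode and write $\ell_i(z)=\psi_i(\phi_i\cdot z)$. For the
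logistic loss, $|\psi_i'|\le1$ and $|\psi_i'''|\le1$ on the strip of half-width
$\pi/2$ about the real axis. With $r=1/(2\sigma^2\Gamma)$ this gives (A1)--(A3) and
$\nB{\nabla\ell_i}\le\Gamma$. The Taylor coefficients $c_{ik}$ of $\psi_i'$ have
modulus at most one. The degree-$k$ term of $\Delta_S$ is given by the tensor
$N^{-1}\sum_i(\lambda1_{i\in S}-1)c_{ik}\phi_i^{\otimes(k+1)}$, whose expected
squared Hilbert--Schmidt norm is at most $\Gamma^{2k+2}\lambda/N$. Summing over $k$
gives $\E\nB{\Delta_S}\le2\Gamma\sqrt{\lambda/N}$.
\end{proof}

Call a logistic regression well conditioned if (b) holds with $H=I$, $\sigma=O(1)$
and $\Gamma^2=O(d)$. Then $n_0=O(d^2)$. Up to logarithms, Theorem~\ref{thm:main}
allows $N/d^2$ machines for a marginal of fixed dimension. It gives the whole joint
posterior with the same number of machines once $N\gtrsim d^4$.

Part (b) does not involve $d$, and it extends to Gaussian process classification.
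Let the log-odds be $f=\sum_j\theta_je_j$, with uniformly bounded $e_j$,
independent $\theta_j\sim\cN(0,j^{-1-2\alpha})$ and $\alpha>1/2$. Raising this
prior to the power $1/\lambda$ means multiplying its covariance by $\lambda$. The
target is the law of $f$ at $s$ given points. Put $k=N^{1/(2\alpha+1)}$ and
$\omega_j=\max(1,j/k)^{\alpha+1/2}$. Assume that the Hessian at the mode and the
design points $u_i$ satisfy
\[
\theta\cdot H\theta\ge c\sum_j\theta_j^2,\qquad
\frac1N\sum_if(u_i)^2\le C\sum_j\omega_j\theta_j^2 .
\]
The prior contributes $\operatorname{diag}((j/k)^{2\alpha+1})$ to $H$, so
$H\succeq c'\operatorname{diag}(\omega_j^2)$. In the coordinates
$\sqrt{c'\omega_j}\,\theta_j$ we then have $H\succeq I$ and $\sigma=O(1)$. Both
$\tr H^{-1}$ and $\Gamma^2$ are $O(\sum_j\omega_j^{-1})=O(k)$, with constants
depending on $\alpha$.

The likelihood and the target depend only on the orthogonal projection of $\theta$
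onto the span of the $N+s$ evaluation functionals. The inverse Hessian of this
finite-dimensional model is a compression of $H^{-1}$, so the same bounds hold for
it. Proposition~\ref{prop:ex}(b) gives $n_0=O(k(k+s))$. For fixed $s$,
Theorem~\ref{thm:main} thus applies with up to $N^{(2\alpha-1)/(2\alpha+1)}$
machines, apart from logarithms, and without truncating the prior.

\subsection{Two obstructions}
Neither the random assignment nor unimodality can simply be dropped. Here a
\emph{rule} is any randomized function of a fixed number of independent
subposterior draws, the index sets of their shards and the sampling rates. It does
not know the model.

\begin{proposition}
\begin{enumerate}
\item[(a)] Let $N$ be large, $M$ even, and $n=N/M\ge\log^3N$ an integer. There are
two one-dimensional problems, regular with absolute constants, and a partition into
$M$ equal parts, such that a rule using this partition needs $N^{c\log n}$ draws to
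have error at most $1/20$ in both.
\item[(b)] Suppose $|h|\le1$, and $\pi$ gives mass at least $1/3$ to each of
$\{h\ge1/2\}$ and $\{h\le-1/2\}$. Take $A=I$. A rule using shards with
$\lambda\ge M$ needs $M^2/100$ draws to have error at most $1/20$ under both the
prior $p$ and the prior proportional to $pe^h$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take a flat prior. Half of the parts contain only terms
$\ell_i=(\theta+1)^2/2$, and the others only terms
$\ell_i=(\theta-1)^2/2+h(\theta)$. In the first problem $h=0$. In the second,
\[
h(\theta)=\frac{\sin^k(\pi(\theta-1)/4)}{2k^2},\qquad k=\lfloor\tfrac12\log_2N\rfloor .
\]
Then $|h''|\le1/2$ on $\R$ and on the disc $|z|<1/4$. After centering and
rescaling, Proposition~\ref{prop:ex}(a) applies with absolute constants. Since
$|h'(0)|\asymp N^{-1/4}/\log N$, the two posterior modes are much more than
$N^{-1/2}$ apart, and the distance between the posteriors tends to one. On the
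other hand, $|h'(\theta)|\le|\theta-1|^{k-1}$. The log-Sobolev inequality bounds
the Kullback--Leibler divergence between corresponding subposteriors by
$n\,\E_{\cN(1,1/n)}|h'|^2\le n(2k/n)^{k-1}\le N^{-c\log n}$. Apply Pinsker's
inequality.

(b) The odds of the two sets change by a factor of at least $e$, so the posteriors
are more than $3/20$ apart. Each subposterior is tilted by $e^{h/\lambda}$, which
by Hoeffding's lemma has divergence at most $1/(2M^2)$. With $T$ draws in total,
Pinsker's inequality requires $\sqrt{T/(4M^2)}\ge1/20$.
\end{proof}

For two concentrated modes at a distance of order one, $h$ in (b) can be the sine
of an affine function. So analyticity does not remove this obstruction, and on
average each machine must supply of order $M$ draws.

\section{Related Work}
The subposteriors and the four requirements come from \cite{NWX}. Later
nonparametric rules include partition trees \cite{PART} and the regression method
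of Carlotti, Liu and Yao \cite{PMC}. They apply to more general shapes than ours,
with errors that decay polynomially in the number of draws. Consensus Monte Carlo
\cite{Scott} is exact for Gaussians, and quantile averaging \cite{LSD} is justified
as the shards grow. For Gaussian processes, \cite{DISK} proves contraction rates
for a combined posterior. Fusion methods \cite{DPR,CPJR,PJR} reach arbitrary
accuracy without a Gaussian approximation, but they evaluate derivatives of the
subposteriors during the combination. The surrogate likelihood of \cite{JLY} uses a
further exchange of gradients. Polynomial summaries of generalized linear models
\cite{PASS} need one round, with of order $d^k$ statistics at degree $k$.

The closest use of random subsets of several sizes is by Strathmann, Sejdinovic and
Girolami \cite{SSG}. They estimate posterior expectations without bias, but their
subsets must occasionally be the whole data set. Extrapolation in the subsample
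size is classical \cite{BY}. Zhang, Duchi and Wainwright \cite{ZDW} use one such
step for distributed point estimation. Koltchinskii \cite{Kol} develops it to high
order for smooth functionals of covariance operators, with bounds in terms of an
effective dimension. Lemma~\ref{lem:extrap} carries this idea over to the cumulant
generating function of a posterior with fixed data. The underweighted prior is what
allows a single variable to govern both the subsampling noise and the temperature.
Lemma~\ref{lem:poisson} is a complex-analytic form of the generator approach to
Stein's method \cite{Bar}.

Letting subsampling noise replace injected noise goes back at least to \cite{AKW}.
Our two sampling steps follow the principle of Lou, Bresler and Pananjady
\cite{LBP}: construct an exact signed kernel and sample from a nearby positive one.
The Poisson product is a standard unbiased estimator of an exponential \cite{BPRF}.
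Sampling with polylogarithmic dependence on $1/\varepsilon$ from noisy gradients
was achieved in \cite{CCDR}, using adaptive queries.

\section{Discussion and Future Work}
For regular log-concave models with enough data, one accurate posterior draw can be
assembled from black-box subposterior draws in a single round. The overhead in
storage and in data read is $\sigma^2$ times a polylogarithm. We have not optimized
the constants or the powers of $L$. They are too large for direct use, and we
report no experiments. It remains open whether a single random partition can
replace the overlapping shards, and how many independent draws one set of shards
can support. Another question is whether the condition $N\gtrsim n_0s^2$ can be
weakened enough to reach joint posteriors that are far from every Gaussian.

\begin{thebibliography}{99}\small
\bibitem{AKW} S. Ahn, A. Korattikara and M. Welling, \emph{Bayesian posterior
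sampling via stochastic gradient Fisher scoring}, ICML, 2012.
\bibitem{Bar} A. D. Barbour, \emph{Stein's method for diffusion approximations},
Probab. Theory Related Fields \textbf{84} (1990).
\bibitem{BDH} R. Bardenet, A. Doucet and C. Holmes, \emph{On Markov chain Monte
Carlo methods for tall data}, J. Mach. Learn. Res. \textbf{18} (2017).
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead,
\emph{Exact and computationally efficient likelihood-based estimation for
discretely observed diffusion processes}, J. R. Stat. Soc. B \textbf{68} (2006).
\bibitem{BY} P. J. Bickel and J. A. Yahav, \emph{Richardson extrapolation and the
bootstrap}, J. Amer. Statist. Assoc. \textbf{83} (1988).
\bibitem{Burk} D. L. Burkholder, \emph{Distribution function inequalities for
martingales}, Ann. Probab. \textbf{1} (1973).
\bibitem{PMC} P. Carlotti, S. Liu and Y. Yao, \emph{Product Monte Carlo:
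expectation under a product of densities}, arXiv:2610.12702.
\bibitem{CPJR} R. S. Y. Chan, M. Pollock, A. M. Johansen and G. O. Roberts,
\emph{Divide-and-conquer fusion}, J. Mach. Learn. Res. \textbf{24} (2023).
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin,
\emph{High-accuracy log-concave sampling with stochastic queries},
arXiv:2602.14342.
\bibitem{DPR} H. Dai, M. Pollock and G. O. Roberts, \emph{Monte Carlo fusion},
J. Appl. Probab. \textbf{56} (2019).
\bibitem{Good} I. J. Good, \emph{A new formula for cumulants}, Math. Proc.
Cambridge Philos. Soc. \textbf{78} (1975).
\bibitem{DISK} R. Guhaniyogi, C. Li, T. D. Savitsky and S. Srivastava, \emph{A
divide-and-conquer Bayesian approach to large-scale kriging}, arXiv:1712.09767.
\bibitem{Hit} P. Hitczenko, \emph{Best constants in martingale version of
Rosenthal's inequality}, Ann. Probab. \textbf{18} (1990).
\bibitem{PASS} J. H. Huggins, R. P. Adams and T. Broderick, \emph{PASS-GLM:
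polynomial approximate sufficient statistics for scalable Bayesian GLM inference},
NeurIPS, 2017.
\bibitem{JLY} M. I. Jordan, J. D. Lee and Y. Yang, \emph{Communication-efficient
distributed statistical inference}, J. Amer. Statist. Assoc. \textbf{114} (2019).
\bibitem{Kol} V. Koltchinskii, \emph{Estimation of smooth functionals of covariance
operators: jackknife bias reduction and bounds in terms of effective rank},
arXiv:2205.10280.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces},
Springer, 1991.
\bibitem{LSD} C. Li, S. Srivastava and D. B. Dunson, \emph{Simple, scalable and
accurate posterior interval estimation}, Biometrika \textbf{104} (2017).
\bibitem{LBP} M. Lou, G. Bresler and A. Pananjady, \emph{Computationally efficient
reductions between some statistical models}, arXiv:2402.07717.
\bibitem{LS} L. Lov\'asz and M. Simonovits, \emph{Random walks in a convex body and
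an improved volume algorithm}, Random Structures Algorithms \textbf{4} (1993).
\bibitem{NWX} W. Neiswanger, C. Wang and E. Xing, \emph{Asymptotically exact,
embarrassingly parallel MCMC}, UAI, 2014; arXiv:1311.4780.
\bibitem{PJR} F. Pagani, A. M. Johansen and G. O. Roberts, \emph{Approximate
Bayesian fusion}, arXiv:2610.41067.
\bibitem{Scott} S. L. Scott, A. W. Blocker, F. V. Bonassi, H. A. Chipman,
E. I. George and R. E. McCulloch, \emph{Bayes and big data: the consensus Monte
Carlo algorithm}, Int. J. Manag. Sci. Eng. Manag. \textbf{11} (2016).
\bibitem{SSG} H. Strathmann, D. Sejdinovic and M. Girolami, \emph{Unbiased Bayes
for big data: paths of partial posteriors}, arXiv:1501.03326.
\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random
matrices}, Found. Comput. Math. \textbf{12} (2012).
\bibitem{PART} X. Wang, F. Guo, K. A. Heller and D. B. Dunson, \emph{Parallelizing
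MCMC with random partition trees}, NeurIPS, 2015.
\bibitem{ZDW} Y. Zhang, J. C. Duchi and M. J. Wainwright,
\emph{Communication-efficient algorithms for statistical optimization}, J. Mach.
Learn. Res. \textbf{14} (2013).
\end{thebibliography}

\end{document}
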